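# A Lower Bound for Gradient Projection Methods When the Objective Is Smooth Only on the Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variant gradient projection methods of Yao, Liou, and Wen (2012) require the convex objective to have an $L$-Lipschitz gradient only on the constraint set $C$. We ask how accurate a deterministic method can be under this hypothesis after $N$ evaluations in $C$. If the gradient is $L$-Lipschitz on the whole space, the optimal objective error is $(1+o(1))LR^2/N^2$, where $R$ bounds the initial distance to a solution. We show that this cannot be attained under the weaker hypothesis. Every infinite-dimensional Hilbert space contains a fixed set $C$ on which each such method has worst-case error at least $1.17LR^2/N^2$ for large $N$. We also give a projection method whose error, for every $C$, is at most $1.32LR^2/N^2$ for large $N$. The best constants previously known to us were $1$ and $2$.

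## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. We study the problem

$$\min_{x\in C}f(x),\tag{1.1}$$

where $f$ is convex and the solution set $S$ is nonempty. The basic method for (1.1) is gradient projection,

$$x_{n+1}=\mathrm{Proj}_C(x_n-\gamma_n\nabla f(x_n)),\tag{1.2}$$

which may converge only weakly. Xu [1] gave two strongly convergent modifications. Yao, Liou, and Wen [2] then proposed a shrinking projection scheme and the iterations

$$\begin{aligned}x_{n+1}&=\mathrm{Proj}_C\big(\theta_nh(x_n)+(1-\theta_n)x_n-\gamma_n\nabla f(x_n)\big),\\ x_{n+1}&=\mathrm{Proj}_C(I-\gamma\nabla f)\mathrm{Proj}_C((1-\theta_n)x_n).\end{aligned}\tag{1.3}$$

*Remark 1.1.* The anchors $h(x_n)$ and $0$ in (1.3) may lie outside $C$, but the projections ensure that $\nabla f$ is evaluated only in $C$. Accordingly, the theorems of [2] assume only a convex function $f:C\to\mathbb R$ whose gradient is $L$-Lipschitz on $C$. We denote this class by $\mathcal F_L(C)$.

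No rates are given in [2]. To see how far its methods could be improved, we allow every deterministic rule that evaluates $f$ and $\nabla f$ in $C$.

*Question 1.* What objective error can be guaranteed on $\mathcal F_L(C)$ with $N$ evaluations, starting at distance at most $R$ from $S$?

Nesterov [3] and Auslender and Teboulle [4] obtain $(2+o(1))LR^2/N^2$. For $C=H$, Kim and Fessler [5], following Drori and Teboulle [6], reduced the constant from $2$ to $1$, and Drori [7] proved that $1$ is optimal. Jang, Das Gupta, and Ryu [8] obtained the constant $1$ with constraints, provided that $f$ is convex with $L$-Lipschitz gradient on all of $H$. More recent exact results for globally smooth functions appear in [9, 10].

*Remark 1.2.* The methods with constant $1$ rest on the inequality

$$f(y)-f(x)\le\langle\nabla f(y),y-x\rangle-\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{1.4}$$

Drori [11] showed that (1.4) can fail for a function defined only on a convex subset. That failure does not by itself prevent another proof, or another method, from achieving the same constant.

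We prove that no deterministic method can achieve it on $\mathcal F_L(C)$. In infinite dimension, and for the worst set $C$, the optimal asymptotic constant lies between

$$1.17\quad\text{and}\quad1.32.\tag{1.5}$$

So neither the Kim–Fessler constant nor Nesterov's constant answers Question 1. The lower bound holds on one fixed set, which the method may know completely.

The lower bound starts from the familiar smoothed maximum of affine functions, which reveals one coordinate per evaluation [7, 12, 13]. The new step is to restrict its gradients to a nonconvex set, chosen in response to the method, without losing smoothness on $C$. The upper bound uses a substitute for (1.4). Where [11] subdivides the segment between two points, we integrate along a curve that bends in a feasible direction.

## 2. Preliminaries

For $f\in\mathcal F_L(C)$, differentiability means that $f(y)=f(x)+\langle\nabla f(x),y-x\rangle+o(\|y-x\|)$ as $y\to x$ in $C$.

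An *$N$-step method* on $C$ is a deterministic rule that chooses $x_1,\dots,x_{N+1}\in C$. Each $x_k$ is a function of the pairs $(f(x_j),\nabla f(x_j))$ with $j<k$, and the output is $x_{N+1}$. The rule may depend in any way on $C$, $L$, and $N$.

For $x\in H$, $p=\mathrm{Proj}_C(x)$, and $z\in C$, we have

$$\langle x-p,z-p\rangle\le0,\qquad\|p-z\|^2\le\|x-z\|^2-\|x-p\|^2.\tag{2.1}$$

We use the following notation:

(i) $H_0$ is the closed linear span of $C-C$;

(ii) $W'_-$ and $W'_+$ are the one-sided derivatives of a function $W$ on $[0,1]$;

(iii) two such functions *agree to first order* at a point if they have the same value and the same one-sided derivatives there.

**Lemma 2.1** (see [14]). *Let $f$ be convex with $1$-Lipschitz gradient on an open convex subset of a Hilbert space. Then, for all $x,y$ in that set,*

$$\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge\|\nabla f(y)-\nabla f(x)\|^2.\tag{2.2}$$

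**Lemma 2.2.** *If $f\in\mathcal F_1(C)$ and $\nabla f(C)\subset H_0$, then (2.2) holds on $C$.*

*Proof.* Let $Q\subset C$ be a polytope containing $x$ and $y$. Apply Lemma 2.1 on its relative interior and pass to the closure. This gives (2.2) with the vector on the right projected onto $\operatorname{span}(Q-Q)$. Now take the supremum over $Q$. □

**Lemma 2.3** (see [15]). *Let $f\in\mathcal F_1(C)$, $x,z\in C$, and $x^+=\mathrm{Proj}_C(x-\nabla f(x))$. Then*

$$\begin{aligned}f(z)&\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac12\|z-x\|^2,\\ f(x^+)-f(z)&\le\tfrac12\|x-z\|^2-\tfrac12\|x^+-z\|^2.\end{aligned}$$

The usual proofs of these two inequalities use only points of $C$.

**Lemma 2.4.** *Let $F$ be the maximum of finitely many functions on $\mathbb R^d$ with $1$-Lipschitz gradients, and let $K$ be convex. Suppose that, at each point of $K$, the functions attaining the maximum have a common gradient. Then $F$ is differentiable at each point of $K$, and $\nabla F$ is $1$-Lipschitz on $K$.*

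*Proof.* Fix $x\in K$. If $y$ is close enough to $x$, every function attaining the maximum at $y$ also attains it at $x$. Hence $F$ is differentiable at $x$, and $\|\nabla F(y)-\nabla F(x)\|\le\|y-x\|$ for $y\in K$ near $x$. This local estimate extends along each segment in $K$. □

## 3. Main Results

We begin with the lower bound.

**Theorem 3.1.** *Let $H$ be infinite dimensional. There exist an integer $N_0$ and a closed convex subset $C$ of the unit ball, containing $0$, with the following property. For every $N\ge N_0$, every $L>0$, and every $N$-step method on $C$, there is a convex function $f:H\to\mathbb R$ such that*

(i) *$f$ is Fréchet differentiable at each point of $C$, and $\nabla f$ is $L$-Lipschitz on $C$;*

(ii) *$S\ne\emptyset$, and*

$$f(x_{N+1})-\min_Cf\ge\frac{1.17\,L}{N^2}.\tag{3.1}$$

*Proof.* We may take $L=1$. Claims 1–3 construct an operation on functions of one variable. Claims 4–6 apply it once for each evaluation.

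*Claim 1.* There is a nonconstant, nondecreasing step function $u\ge0$ on $[0,1]$ such that $\int_0^1u=1$ and

$$\frac{\tau^2}2+\frac\tau2\int_0^1(1-\tau s)\big(1+u(s)^2\big)\,ds<0.8545,\qquad0\le\tau\le1.\tag{3.2}$$

Put $I_0=\int_0^1u^2\,ds$ and $I_1=\int_0^1su^2\,ds$. If $I_1>1/2$, the left side of (3.2) is

$$\frac\tau2(1+I_0)-\frac{\tau^2}4(2I_1-1)\le\frac{(1+I_0)^2}{4(2I_1-1)}.\tag{3.3}$$

First take $u(s)=b/(\ell(1-bs))$, with $b=0.97$ and $\ell=\ln(100/3)$. This function has integral $1$, and

$$I_0=\frac{b^2}{\ell^2(1-b)}<2.5508,\qquad I_1=\frac{I_0}b-\frac1\ell>2.3444.$$

The right side of (3.3) is then less than $0.8545$. Replacing $u$ by its averages on a sufficiently fine partition proves the claim.

Define $\varphi(t)=\frac12\int_0^t(1-u(s))\,ds$ and $r=\max\varphi\in(0,1/2]$. The function $\varphi$ is concave and piecewise affine, vanishes at $0$ and $1$, and has slopes at most $1/2$. In particular, it is nondecreasing on $[0,2r]$.

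For $\tau\in[0,1]$, let $\epsilon_\tau=\min\{1,\max\{0,4\tau-2\}\}$ and

$$\varphi_\tau(t)=\begin{cases}\epsilon_\tau\,\tau\,\varphi(t/\tau),&0\le t<\tau,\\0,&\tau\le t\le1.\end{cases}$$

Then $0\le\varphi_\tau(t)\le\min\{r,t/2\}$, and $\varphi_\tau$ is nondecreasing on $[0,r]$. Put $\eta=10^{-4}$, $\eta'=\eta/(1+\max|\varphi'|)$, and

$$\delta_\tau=\eta+\frac{\tau^2}2+\int_0^\tau(1-t)\big[(1-\varphi_\tau'(t))^2+\varphi_\tau'(t)^2\big]dt.\tag{3.4}$$

The quantity $\delta_\tau-\eta$ is convex in the factor $\epsilon_\tau$. It equals $\tau$ when that factor is $0$, and the left side of (3.2) when it is $1$. Since $\epsilon_\tau=1$ for $\tau\ge3/4$, we obtain

$$0<\delta_\tau\le\bar\delta:=0.8546,\qquad0\le\tau\le1.\tag{3.5}$$

*Claim 2.* There are convex piecewise affine functions $\psi_\tau(t,s)$, jointly continuous in $(\tau,t,s)$, such that

$$\psi_\tau(0,0)=0,\quad\psi_\tau(1,1)=\delta_\tau,\quad\psi_\tau(t,s)\ge\delta_\tau s-(t-s)\quad(0\le s\le t\le1),\tag{3.6}$$

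$$\psi_\tau(\tau,s)\ge\psi_\tau(\tau,0)+(\tau+\eta')s\quad(s\ge0).\tag{3.7}$$

The details of the construction will also be used in Claim 3. Let $\tau>0$, and let $0=t_0<\dots<t_m=\tau$ be the breakpoints of $\varphi$ multiplied by $\tau$. Let $p_1\ge\dots\ge p_m$ be the corresponding slopes of $\varphi_\tau$. We call the graph of $\varphi_\tau$ over $[t_{i-1},t_i]$ the $i$th edge.

Put $q(t,s)=\frac12(t-s)^2+\frac12s^2$, and define $E\in C^1[0,\tau]$ by

$$E(0)=E'(0)=0,\qquad E''=(1-\varphi_\tau')^2+(\varphi_\tau')^2.$$

Then $E(t)-q(t,s)$ is affine along each edge. The line containing an edge has height at most $1/2$ at $t=1$, so it misses $(1,1)$. Hence there is a unique affine function $\chi_i$ with

$$\chi_i=E-q\ \text{ on the $i$th edge},\qquad\chi_i(1,1)=\delta_\tau.$$

Set $\psi_\tau=\max_i\chi_i$. This depends continuously on $\tau>0$. For $\tau\le1/2$ it equals $(\tau+\eta)s$, and we use that formula for $\tau=0$ too.

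On the $i$th edge, put $\mu_i(t)=\partial_s\chi_i+2\varphi_\tau(t)-t$. Differentiation along the edge gives

$$\nabla(\chi_i+q)(t,\varphi_\tau(t))=\big(E'(t)-p_i\mu_i(t),\ \mu_i(t)\big).\tag{3.8}$$

Expand the quadratic $\chi_i+q$ about this point and evaluate it at $(1,1)$. The result is

$$\mu_i(t)\big[1-\varphi_\tau(t)-(1-t)p_i\big]=\delta_\tau+\tfrac12-E(t)-(1-t)E'(t)-q\big(1-t,1-\varphi_\tau(t)\big).\tag{3.9}$$

The right side is continuous in $t$, and by (3.4) it equals $\eta$ at $t=\tau$. Thus $\mu_m(\tau)\ge\eta'$.

The bracket in (3.9) is positive and does not decrease across a breakpoint. Also, each $\mu_i$ is nonincreasing, because $p_i\le1/2$. Backward induction therefore shows that all $\mu_i$ are positive and that

$$\mu_i(t_i)\ge\mu_{i+1}(t_i),\qquad1\le i<m.\tag{3.10}$$

For $0\le s\le t\le1$ with $s<1$, let $\omega(t,s)=(t-s)/(1-s)$. This function is nonincreasing in $s$ and strictly increasing in every direction $(1,p)$ with $p\le1/2$. So the numbers $\omega_i=\omega(t_i,\varphi_\tau(t_i))$ increase strictly.

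The affine function $\chi_{i+1}-\chi_i$ vanishes at $(1,1)$ and at $(t_i,\varphi_\tau(t_i))$. By (3.10), it is a nonnegative multiple of $(t-s)-\omega_i(1-s)$. Consequently,

$$\psi_\tau(t,s)=\chi_i(t,s)\quad\text{whenever }\omega_{i-1}\le\omega(t,s)\le\omega_i.\tag{3.11}$$

The derivative of $E(t)-q(t,\varphi_\tau(t))$ is zero on the first edge. Its jump at $t_i$ is $(t_i-2\varphi_\tau(t_i))(p_{i+1}-p_i)\le0$. Therefore

$$\langle\nabla\chi_i,(1,p_i)\rangle\le0,\qquad\chi_1(t,s)=\delta_\tau\frac{s-p_1t}{1-p_1}.\tag{3.12}$$

Since $0\le p_1\le1/2$ and $\delta_\tau\le1$, (3.11) and (3.12) give (3.6). Inequality (3.7) follows from $\psi_\tau(\tau,0)=\chi_m(\tau,0)$ and $\partial_s\chi_m=\tau+\mu_m(\tau)$.

*Claim 3.* Call $W:[0,1]\to\mathbb R$ *$\xi$-admissible* if it is convex and Lipschitz and satisfies $W'_+(s)\le\xi+s$ for $0\le s<r$. For such a function, define

$$\begin{aligned}G(t,s)&=\xi(t-s)+\tfrac12(t-s)^2+\psi_\tau(t,s)+W(s),\\ V(t)&=\min\{G(t,s):\varphi_\tau(t)\le s\le t\}.\end{aligned}\tag{3.13}$$

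Then the following hold.

(a) The minimizer in (3.13) is unique, and $V$ is $\xi$-admissible.

(b) If $\xi=0$ and $W(0)=W'_+(0)=0$, then $V(0)=V'_+(0)=0$.

(c) Fix $t$, with minimizer $s$. Replace $W$ by a $\xi$-admissible function that agrees with it to first order at $s$. Then $s$ remains the minimizer, and the new $V$ agrees with the old one to first order at $t$.

The function $G$ is convex, Lipschitz, and strictly convex in $s$. Hence the minimizer is unique and $V$ is Lipschitz. If $\tau\le1/2$, the feasible region is convex, and so is $V$. In that case, increasing $t$ with $s$ fixed gives $V'_+(t)\le\xi+t$, which proves (a).

Now let $\tau>1/2$. The function $\varphi_\tau$, and hence $V$, is convex on each of the intervals

$$[t_0,t_1],\ \dots,\ [t_{m-2},t_{m-1}],\ [t_{m-1},1].\tag{3.14}$$

We must check the junctions $t_i$, where $1\le i<m$. The function $\widehat V(t)=\min_{0\le s\le t}G(t,s)$ is convex and lies below $V$. If $\widehat V(t_i)=V(t_i)$, then $V$ has a supporting line at $t_i$, as required.

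Otherwise, the minimizer of $G(t_i,\cdot)$ on $[0,t_i]$ lies below $s_i=\varphi_\tau(t_i)\in(0,r]$. Then $V(t_i)=G(t_i,s_i)$, and every subgradient of $G(t_i,\cdot)$ at $s_i$ is positive. By admissibility,

$$\zeta:=\xi+s_i-W'_-(s_i)\ge0.$$

For $j=i$ and $j=i+1$, (3.8) and (3.11) show that

$$\big(\xi+E'(t_i)-p_j\mu_j(t_i),\ \mu_j(t_i)-\zeta\big)$$

is a subgradient of $G$ at $(t_i,s_i)$. Its second component is positive. For $t\in[t_{j-1},t_j]$, every feasible $s$ satisfies $s-s_i\ge p_j(t-t_i)$, and so

$$V(t)\ge V(t_i)+(t-t_i)\big(\xi+E'(t_i)-p_j\zeta\big).$$

It follows that

$$V'_-(t_i)\le\xi+E'(t_i)-p_i\zeta\le\xi+E'(t_i)-p_{i+1}\zeta\le V'_+(t_i).$$

Thus $V$ is convex.

Next let $t<r$, with minimizer $s$. Since $\omega(t,s)\le\omega(t,\varphi_\tau(t))<\omega_m$, there is a $j$ with $\omega_{j-1}\le\omega(t,s)<\omega_j$, and it satisfies $t_{j-1}\le t$. Hence $p_j\ge(\varphi_\tau)'_+(t)\ge0$. A short move from $(t,s)$ in the direction $(1,p_j)$ is therefore feasible, and $\psi_\tau=\chi_j$ along it. By (3.12),

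$$V'_+(t)\le(1-p_j)(\xi+t-s)+p_j(\xi+s)\le\xi+t.$$

This proves (a).

In (b), we have $W\ge0$ and $V(0)=0$. For small $t$, (3.12) gives $\psi_\tau(t,s)\ge0$ at feasible points; this is also clear when $\tau=0$. So $V\ge0$ near $0$, while $V'_+(0)\le0$ by (a).

In (c), the first-order condition for $s$ is unchanged. On each side of $t$ the feasible region is convex over a short interval. Hence the derivative of $V$ in the direction $\pm1$ is the infimum of the derivatives of $G$ at $(t,s)$ over feasible directions $(\pm1,p)$. These involve $W$ only through $W'_\pm(s)$, which proves (c).

*Claim 4.* Define $\sigma>0$ by

$$\sigma^{-2}=\sum_{k=1}^{N+1}\Big(\bar\delta+\frac2k\Big)^2,\tag{3.15}$$

and put $\sigma_k=\sigma/k$. Given $\tau_1,\dots,\tau_N\in[0,1]$, let $\mathcal T$ be the set of vectors $T$ satisfying

$$1=T_1\ge T_2\ge\dots\ge T_{N+2}=0,\qquad T_{k+1}\ge\varphi_{\tau_k}(T_k)\quad(k\le N).$$

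Write $\lambda_k=T_k-T_{k+1}$. For $y\in\mathbb R^{N+1}$, set

$$\begin{aligned}J(y,T)&=\sum_{k=1}^{N+1}\Big(\sigma_k\lambda_ky_k+\tfrac12\sigma_k^2\lambda_k^2\Big)+\sum_{k=1}^N\sigma_k^2\psi_{\tau_k}(T_k,T_{k+1}),\\ F(y)&=-\min_{T\in\mathcal T}J(y,T).\end{aligned}\tag{3.16}$$

Then $F$ is convex. At each point of

$$K=\{y:y_1\ge\dots\ge y_{N+1}\ge0\},$$

the minimizer $T$ is unique, and $F$ is differentiable with gradient $-(\sigma_k\lambda_k)_k$. This gradient is $1$-Lipschitz on $K$.

Convexity holds because $F$ is a maximum of affine functions. Fix $y\in K$. Let $V_k(t)$ be the minimum of the terms in (3.16) with index at least $k$, subject to $T_k=t$ and the later constraints. Thus

$$V_{N+1}(t)=\sigma_{N+1}y_{N+1}t+\tfrac12\sigma_{N+1}^2t^2,$$

and $V_k/\sigma_k^2$ is obtained from (3.13) with

$$\tau=\tau_k,\qquad\xi=y_k/\sigma_k,\qquad W=V_{k+1}/\sigma_k^2.$$

Suppose that $V_{k+1}/\sigma_{k+1}^2$ is $(y_{k+1}/\sigma_{k+1})$-admissible. Because $y\in K$, for $s<r$ we have

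$$(V_{k+1})'_+(s)\le\sigma_{k+1}y_{k+1}+\sigma_{k+1}^2s\le\sigma_ky_k+\sigma_k^2s.$$

So $W$ is $\xi$-admissible. By backward induction, Claim 3(a) applies at every stage. Starting from $T_1=1$, it determines the minimizer uniquely.

Now restrict each $T_k$, $k\le N$, to one of the intervals (3.14) belonging to $\tau_k$, with no restriction if $\tau_k\le1/2$. This covers $\mathcal T$ by finitely many compact convex sets. On each of them, $J(0,T)$ is $1$-strongly convex as a function of the vector $(\sigma_k\lambda_k)_k$.

The maximum of $-J(y,T)$ over one such set therefore has a $1$-Lipschitz gradient on $\mathbb R^{N+1}$, equal to $-(\sigma_k\lambda_k)_k$ at its maximizer. Uniqueness on $K$ and Lemma 2.4 prove the claim.

*Claim 5.* Let $k\le N$. Fix $\tau_1,\dots,\tau_{k-1}$ and $y_1\ge\dots\ge y_k\ge0$, with $y_k\le\eta'\sigma_k$. Then $\tau_k$ can be chosen so that the minimizer in (3.16) has $T_{k+1}=0$. Moreover, this minimizer and $F(y)$ are the same for all later parameters $\tau_j$ and all completions $y\in K$.

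First set $y_j=0$ and $\tau_j=0$ for $j>k$. The vector $(T_1,\dots,T_k)$ minimizes the terms of index less than $k$ plus $V_k(T_k)$. The objective is jointly continuous in this vector and $\tau_k$, and the compact feasible set does not depend on $\tau_k$. By uniqueness, $T_k$ is a continuous function of $\tau_k$.

This function maps $[0,1]$ into itself, so we can choose $\tau_k$ with $T_k=\tau_k$. By Claim 3(b),

$$V_{k+1}(0)=(V_{k+1})'_+(0)=0,\tag{3.17}$$

and hence $V_{k+1}\ge0$. At stage $k$, the value $s=0$ is feasible, since $\varphi_{\tau_k}(\tau_k)=0$. By (3.7),

$$G(\tau_k,s)-G(\tau_k,0)\ge(\eta'-y_k/\sigma_k)s\ge0.$$

Therefore $T_{k+1}=0$.

Equation (3.17) remains true for any later parameters $\tau_j$. Applying Claim 3(c) at stages $k,k-1,\dots,1$ shows that neither the minimizer nor the value changes. Finally, increasing the coordinates $y_j$, $j>k$, cannot decrease $J$, and it leaves $J$ unchanged at this minimizer. This proves the claim.

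*Claim 6.* There is a fixed set $C$ for which (3.1) holds.

Choose an orthonormal family $(e_v)$ in $H$, indexed by the nonempty finite sequences of positive integers. A *child* of $v$ is obtained by appending one integer. Let $C$ consist of the vectors $x$ in the closed span of this family such that

$$\|x\|\le1,\qquad\langle x,e_v\rangle\ge\langle x,e_{v'}\rangle\ge0\quad\text{whenever $v'$ is a child of $v$}.\tag{3.18}$$

We will select a branch $v_1,\dots,v_{N+1}$, starting from the empty sequence $v_0$, and define

$$f(x)=F\big(\langle x,e_{v_1}\rangle,\dots,\langle x,e_{v_{N+1}}\rangle\big).$$

Claim 4 gives (i). Since $C$ is weakly compact, $S\ne\emptyset$.

When the method chooses $x_k$, $k\le N$, select a child $v_k$ of $v_{k-1}$ with $\langle x_k,e_{v_k}\rangle\le\eta'\sigma_k$. Bessel's inequality provides one. Then choose $\tau_k$ by Claim 5. This determines $f(x_k)$ and $\nabla f(x_k)$, whatever is chosen later.

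After the method gives its output, select a child $v_{N+1}$ of $v_N$ with $\langle x_{N+1},e_{v_{N+1}}\rangle\le\sigma_{N+1}/2$. All the answers are now the true values and gradients of one function $f$.

Put $\Sigma=\sum_{k=1}^N\sigma_k^2\delta_{\tau_k}$. Taking $T_1=\dots=T_{N+1}=1$ in (3.16) gives

$$f(x_{N+1})\ge-\Sigma-\sigma_{N+1}^2.\tag{3.19}$$

Let $y_k^\circ=\sigma(\bar\delta+2/k)$. By (3.15), the point $x^\circ=\sum_ky_k^\circ e_{v_k}$ belongs to $C$. For any $T\in\mathcal T$, we have $T_{k+1}=\sum_{j>k}\lambda_j$ and $\sum_j\lambda_j=1$. Thus (3.5) and (3.6) yield

$$J(y^\circ,T)\ge\Sigma+\sigma^2\sum_{j=1}^{N+1}\lambda_j\Big(\frac{\bar\delta}j+\frac1{j^2}-\bar\delta\sum_{k=j}^N\frac1{k^2}\Big)\ge\Sigma+\frac{\sigma^2\bar\delta}{N+1}.$$

Here we used $\sum_{k=j}^Nk^{-2}\le j^{-2}+j^{-1}-(N+1)^{-1}$. Together with (3.19), this gives

$$f(x_{N+1})-\min_Cf\ge\sigma^2\Big(\frac{\bar\delta}{N+1}-\frac1{(N+1)^2}\Big).\tag{3.20}$$

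Since $\sigma^{-2}=\bar\delta^2N+O(\ln N)$, the right side is asymptotic to $1/(\bar\delta N^2)$. As $1/\bar\delta>1.17$, the theorem follows. □

We turn to the upper bound. The next result replaces (1.4). For $0<\tau<1$, put

$$c(\tau)=\frac{\tau^2}2+\frac{\tau^2}{\ln(1/(1-\tau))}.\tag{3.21}$$

**Theorem 3.2.** *Let $f\in\mathcal F_1(C)$ with $\nabla f(C)\subset H_0$. Let $0<\tau<1$ and $c=c(\tau)$. Suppose that $x$, $y$, and $x-\tau^2w$ belong to $C$. Put $g=\nabla f(x)$ and $\tilde g=g+(\nabla f(y)-g)/\tau$. Then*

$$f(y)-f(x)\le\langle\tilde g,y-x\rangle-\Big(\tau-\frac{\tau^2}2\Big)\|\tilde g-g\|^2+(\tau-c)\|\tilde g-g+w\|^2.\tag{3.22}$$

*Proof.* Put $\Lambda=(1-\tau)/\tau$, $b=\Lambda(1+\Lambda)$, $v=-\tau w$, and $D=\nabla f(y)-g$. Since $0\le s/(s+\Lambda)\le\tau$ on $[0,1]$, the curve

$$X(s)=sy+(1-s)\Big(x+\frac s{s+\Lambda}v\Big)$$

lies in $C$. With $o=x-\Lambda(y-x)$, differentiation gives

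$$X(s)-o=(s+\Lambda)X'(s)+\Big(1+2\Lambda-\frac{2b}{s+\Lambda}\Big)v.$$

The map $\Gamma(s)=\nabla f(X(s))$ is Lipschitz, and Lemma 2.2 gives $\langle\Gamma',X'\rangle\ge\|\Gamma'\|^2$ almost everywhere. Note also that

$$\int_0^1\frac{b\,ds}{(s+\Lambda)^2}=1,\qquad\int_0^1\frac{b^2\,ds}{(s+\Lambda)^3}=\Lambda+\frac12.$$

Integrating the derivative of $\langle\Gamma,X-o\rangle-f(X)$, we obtain

$$\begin{aligned}f(x)-f(y)+\langle\tilde g,y-x\rangle&=\int_0^1\langle\Gamma',X-o\rangle\,ds\\&\ge\int_0^1(s+\Lambda)\Big\|\Gamma'-\frac{bv}{(s+\Lambda)^2}\Big\|^2ds+\Big(\Lambda+\frac12\Big)\big(2\langle D,v\rangle-\|v\|^2\big)\\&\ge\frac{\|D-v\|^2}{\ln(1+1/\Lambda)}+\Big(\Lambda+\frac12\Big)\big(\|D\|^2-\|D-v\|^2\big).\end{aligned}$$

The last step is the Cauchy–Schwarz inequality. Substituting $D=\tau(\tilde g-g)$ and $v=-\tau w$ gives (3.22). □

We use this inequality in the following variant of gradient projection. Starting at $\bar x\in C$, take four steps of (1.2) with step size $1/L$, and call the result $x_0$. Write $g_k=\nabla f(x_k)/L$, and set

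$$a_0=2,\quad A_0=6,\quad z_0=\mathrm{Proj}_C(x_0-2g_0),\quad w_0=\tfrac12(x_0-z_0).$$

Given parameters $\tau$ and $c$, put $a_k=\sqrt{2cA_{k-1}}$ and $A_k=A_{k-1}+a_k$ for $k\ge1$, and define

$$\begin{aligned}x_k&=\frac{A_{k-1}(x_{k-1}-\tau w_{k-1})+a_kz_{k-1}}{A_k},\\ \tilde g_k&=g_{k-1}+\frac{g_k-g_{k-1}}\tau,\\ z_k&=\mathrm{Proj}_C(z_{k-1}-a_k\tilde g_k),\\ w_k&=(1-\tau)w_{k-1}+\frac\tau{a_k}(z_{k-1}-z_k).\end{aligned}\tag{3.23}$$

**Theorem 3.3.** *Let $x^*\in S$ and $\|\bar x-x^*\|\le R$. Assume one of the following:*

(i) *$f\in\mathcal F_L(C)$, $\tau=0.92$, and $c=c(0.92)=0.7583\ldots$;*

(ii) *$f$ is convex with $L$-Lipschitz gradient on $H$, and $\tau=c=1$.*

*Then $x_k$ and $y_k=x_k-w_k$ belong to $C$. The point $y_k$ requires $k+5$ gradients and $k+5$ projections, and*

$$f(y_k)-f(x^*)\le\frac{LR^2}{2A_k},\qquad\lim_{k\to\infty}\frac{2A_k}{k^2}=c.\tag{3.24}$$

*Proof.* Take $L=1$. In case (i), replace $\nabla f$ by its projection onto $H_0$; this does not change the iterates. In case (ii), (3.22) is exactly (1.4). So (3.22) is available in both cases.

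Put $\beta=1-\tau$, $\Lambda=\beta/\tau$, $\nu=1.05$, and $\pi_k=(1-\tau/(2c))a_{k+1}$. The ratio $\rho_k=A_k/A_{k-1}$ is at most $1+\sqrt{c/3}$, which is below $1.51$ in case (i) and below $1.58$ in case (ii). For $k\ge1$, we also have $3\le a_k\le2a_{k-1}$ and $\pi_{k-1}\ge1$. These bounds give

$$\tau+\nu\beta\rho_k\le\nu,\qquad\nu\tau A_k\le a_k^2,\qquad\Lambda a_k\le a_{k-1},\qquad\beta(1+\pi_k)\le\pi_{k-1}.\tag{3.25}$$

*Claim 1.* The points $x_k$, $x_k-\nu w_k$, and $z_k+a_kw_k$ lie in $C$.

This is clear for $k=0$. If it holds at $k-1$, then $x_k\in C$ by (3.23). Furthermore,

$$\begin{aligned}A_k(x_k-\nu w_k)&=A_{k-1}\big(x_{k-1}-(\tau+\nu\beta\rho_k)w_{k-1}\big)+a_kz_{k-1}+\frac{\nu\tau A_k}{a_k}(z_k-z_{k-1}),\\ z_k+a_kw_k&=\beta z_k+\tau(z_{k-1}+\Lambda a_kw_{k-1}).\end{aligned}$$

By (3.25), these identities express the other two points as convex combinations of points of $C$. In particular, $y_k\in C$.

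For the remaining claims, write

$$\Delta_k=f(x_k)-f(x^*),\quad e_k=\langle g_k,x_k-x^*\rangle-\Delta_k\ge0,\quad d_k=\tfrac12\|z_k-x^*\|^2,$$

$$m_k=w_k-g_k,\quad B_k=\tfrac12\big(\|g_k\|^2-\|m_k\|^2\big),\quad P_k=\sup_{z\in C}\langle m_k,z-z_k\rangle\ge0.$$

*Claim 2.* The following sequence is nonincreasing:

$$\mathcal E_k=A_k(\Delta_k-B_k)+d_k+\Lambda a_{k+1}e_k+\pi_kP_k.$$

Let $v_k=(z_{k-1}-z_k)/a_k$ and $n_k=v_k-\tilde g_k$. Then

$$g_k=\beta g_{k-1}+\tau\tilde g_k,\qquad m_k=\beta m_{k-1}+\tau n_k.\tag{3.26}$$

By (2.1), $P_0=0$ and $\langle n_k,z-z_k\rangle\le0$ for $z\in C$. Hence every $P_k$ is finite, and

$$P_k\le\beta P_k',\quad\text{where}\quad P_k'=\sup_{z\in C}\langle m_{k-1},z-z_k\rangle=P_{k-1}+a_k\langle m_{k-1},v_k\rangle\ge0.\tag{3.27}$$

Since $B_k=\frac12\|w_k\|^2-\langle m_k,w_k\rangle$ and $z_k+a_kw_k\in C$, we also have

$$-a_kB_k\le P_k.\tag{3.28}$$

Convexity gives $\langle g_{k-1},x_k-x_{k-1}\rangle\le\Delta_k-\Delta_{k-1}$, and therefore

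$$\Delta_k+(1+\Lambda)e_k-\Lambda e_{k-1}\le\langle\tilde g_k,x_k-x^*\rangle.\tag{3.29}$$

From (2.1),

$$a_k\langle\tilde g_k,z_{k-1}-x^*\rangle\le d_{k-1}-d_k+\frac{a_k^2}2\big(\|\tilde g_k\|^2-\|n_k\|^2\big).\tag{3.30}$$

Apply (3.22) to $(x,y,w)=(x_{k-1},x_k,w_{k-1})$, multiply by $A_{k-1}$, and add $a_k$ times (3.29). Using (3.23) and (3.30), we get

$$A_k\Delta_k-A_{k-1}\Delta_{k-1}+a_k\big((1+\Lambda)e_k-\Lambda e_{k-1}\big)+d_k-d_{k-1}\le A_{k-1}Q_k,$$

where

$$\begin{aligned}Q_k={}&c\big(\|\tilde g_k\|^2-\|n_k\|^2\big)-\tau\langle\tilde g_k,g_{k-1}+m_{k-1}\rangle\\&-\Big(\tau-\frac{\tau^2}2\Big)\|\tilde g_k-g_{k-1}\|^2+(\tau-c)\|\tilde g_k+m_{k-1}\|^2.\end{aligned}$$

Expanding with (3.26) gives the identity

$$Q_k=B_k-B_{k-1}-(2c-\tau)\langle v_k,m_{k-1}\rangle-\Big(c-\frac{\tau^2}2\Big)\|n_k-m_{k-1}\|^2.$$

Since $c\ge\tau^2/2$, (3.27) shows that

$$A_{k-1}Q_k\le A_{k-1}(B_k-B_{k-1})+\pi_{k-1}(P_{k-1}-P_k').$$

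Now (3.25), (3.27), and (3.28) yield

$$\mathcal E_k-\mathcal E_{k-1}\le-a_kB_k+\pi_kP_k-\pi_{k-1}P_k'\le\big(\beta(1+\pi_k)-\pi_{k-1}\big)P_k'\le0.$$

*Claim 3.* Estimate (3.24) holds.

Lemma 2.3, applied to the four initial steps, gives $4\Delta_0+\frac12\|x_0-x^*\|^2\le\frac12R^2$. As in (3.30),

$$2(\Delta_0+e_0)\le\tfrac12\|x_0-x^*\|^2-d_0+4B_0.$$

Here $B_0\ge0$ by (3.28), and $\Lambda a_1\le2$. Adding the two inequalities therefore gives $\mathcal E_0\le R^2/2$.

By Lemma 2.3 again,

$$f(y_k)-f(x^*)\le\Delta_k-B_k\le\frac{\mathcal E_k}{A_k}\le\frac{R^2}{2A_k}.$$

Finally, $\sqrt{A_k}-\sqrt{A_{k-1}}\to\sqrt{c/2}$, which gives the limit in (3.24). □

The two bounds combine as follows.

**Theorem 3.4.** *Let $H$ be infinite dimensional, and let $C$ be the set (3.18). Let $\varepsilon_N$ be the infimum, over $N$-step methods on $C$, of the worst objective error on $\mathcal F_1(C)$. Define $\varepsilon_N^H$ in the same way for convex functions with $1$-Lipschitz gradient on $H$. Then*

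$$1.17\le N^2\varepsilon_N\le1.32\quad\text{for all large }N,\qquad\limsup_{N\to\infty}N^2\varepsilon_N^H\le1.$$

*Proof.* Use Theorem 3.1, and Theorem 3.3 with $\bar x=0$, $R=1$, and $k=N-5$. Note that $1/c(0.92)<1.319$. □

We end with some comments on the scope of these results.

*Remark 3.5.* Theorem 3.1 covers the three methods of [2] with any parameters. It also covers every deterministic modification that evaluates $f$ and $\nabla f$ only in $C$, including those with momentum, line searches, or unlimited projections. Rescaling $C$ by $R$ changes the bound to $1.17LR^2/N^2$.

*Remark 3.6.* For fixed $N$, Claim 6 needs only $N+1$ levels of the tree and $\lceil(\eta'\sigma_{N+1})^{-2}\rceil$ children at each node. So the lower bound also holds in a finite dimension that depends on $N$.

*Remark 3.7.* Case (ii) of Theorem 3.3 is essentially the method of [5], with the projection placed on the auxiliary sequence as in [4]; compare [8, 10]. We claim no new rate in that case. It is included to show that the loss in Theorem 3.4 comes from the weaker smoothness hypothesis, since evaluating only in $C$ does not change the constant for globally smooth functions.

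*Remark 3.8.* The exact constant in (1.5) remains undetermined. The lower bound is proved for deterministic methods only. Theorem 3.3 concerns objective values and does not assert strong convergence of the iterates.
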